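# Zeros of Square-Root Stochastic Volterra Equations near the Markovian Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zeros of the square-root stochastic Volterra equation with kernel proportional to $t^H$. At $H=0$ the solution is a Cox–Ingersoll–Ross process, which never vanishes if its Feller ratio $\phi$ is at least one. We prove that, as $H\to0^\pm$, the probability of a zero in a given time interval is $\exp\{-(I_\pm(\phi)+o(1))/|H|\}$, with both rates in closed form. The rates vanish exactly when $\phi\le1$, and $I_+$ is affine beyond a second threshold, $\phi=4/3$. For $H>0$ the same rate governs a much stronger event: that the solution changes sign on a set of times of Hausdorff dimension at least $d$, for any fixed $d<1$. For $H<0$, the rough Heston case, our rate is strictly smaller than the one given by the known lower bounds on the hitting probability. The results hold for every weak solution.

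## 1 Introduction

Jasra, Ruzayqat and Wu [10] carry out Bayesian inference for a latent variance that follows a square-root stochastic Volterra equation (SVE). Their kernel is a multiple of $t^H$ with $H\in[0,1/2)$, so the family starts at the Cox–Ingersoll–Ross (CIR) process and continues into processes smoother than Brownian motion. Their equation contains $\sqrt V$, while their Euler scheme uses $\sqrt{|V|}$. At $H=0$, Feller's condition guarantees that zero is never reached. We ask how much of this guarantee survives when $H$ leaves $0$, and what the path does when the guarantee fails.

Existing boundary theory concerns other kernels. Feller-type conditions for regular kernels with $K(0)>0$ are given in [5, 7], and the theory of nonnegativity preserving kernels [4] also requires $K(0)>0$. The closest results are those of Friesen, Gerhold and Wiedermann [7] and Bourdon and Jeannin [6] for rough kernels ($H<0$ in our notation). They show that the law has an atom at zero and bound the hitting probability below by its mass. A related singular limit, that of Markovian approximations to a rough kernel, is studied in [13]. For $K(t)=t$ and noise coefficient $|x|^\alpha$, $\alpha>1/2$, it is shown in [8] that a solution started away from rest never vanishes together with its derivative, so its zeros are isolated.

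We find the exact exponential rate of the hitting probability on both sides of $H=0$. We also show that the picture of isolated zeros fails for small $H>0$, whatever the other parameters. With positive probability the sign changes form a set of dimension close to one.

Section 2 introduces the model and the rates. Section 3 states the results and explains their mechanism, and Section 4 compares them with earlier bounds. The proofs are in two appendices.

## 2 Model

Fix $T,V_0,\kappa,\nu,C_K>0$ and $\lambda\ge0$, and consider
$$V_t=V_0+\int_0^tC_K(t-s)^H\{(\kappa-\lambda V_s)\,ds+\nu\,\sigma(V_s)\,dW_s\},\qquad t\in[0,T].\tag{2.1}$$
Here $H$ is the exponent used in [10]; the usual Hurst index is $H+1/2$. We write $h=|H|$ and take $0<h\le1/8$.

**Assumption 1.** The function $\sigma$ is continuous, $\sigma(x)=\sqrt x$ for $x\ge0$, and $\sigma(x)^2\le|x|$ for $x<0$.

This covers $\sqrt{|x|}$ and $\sqrt{x^+}$. Continuous weak solutions exist [1, 3], and by Kolmogorov's criterion they are Hölder continuous of order $1/4$. For each $H$ we take an arbitrary one. Define
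$$\mathcal Z=\{t\in[0,T]:V_t=0\},\qquad \mathcal S=\overline{\{t:V_t>0\}}\cap\overline{\{t:V_t<0\}}\subset\mathcal Z .$$

### 2.1 Normalization

After dividing $V$ by $(C_K\nu)^2$, equation (2.1) becomes
$$V_t=v_0+\int_0^t(t-s)^H(b\,ds+dM_s),\qquad M_t=N_t-\mu\int_0^tV_s\,ds.\tag{2.2}$$
Here $v_0>0$, $b=\kappa/(C_K\nu^2)$, $\mu=C_K\lambda$, and $N$ is a continuous local martingale with $N_0=0$ and
$$V_t^+dt\le d\langle N\rangle_t\le|V_t|\,dt.\tag{2.3}$$
The Feller ratio is $\phi=2b$.

### 2.2 The Rates

For $\omega\in(-1,1/2]$ set
$$F(\phi,\omega)=\phi\,\omega(1-\omega)-\tfrac32\log(1+\omega)-\tfrac12\log(1-\omega).$$
With $\omega_\phi=\sqrt{(1-1/\phi)^+}$, define
$$I_+(\phi)=F(\phi,\omega_\phi\wedge\tfrac12),\qquad I_-(\phi)=-F(\phi,-\omega_\phi).$$
Since $\partial_\omega F=(1-2\omega)\{\phi-(1-\omega^2)^{-1}\}$, both rates are $C^1$, with
$$I_+'(\phi)=(\omega_\phi\wedge\tfrac12)\big(1-(\omega_\phi\wedge\tfrac12)\big),\qquad I_-'(\phi)=\omega_\phi(1+\omega_\phi).\tag{2.4}$$
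They vanish for $\phi\le1$ and are positive for $\phi>1$. For $\phi\ge4/3$,
$$I_+(\phi)=\frac\phi4-\frac12\log\frac{27}{16}.$$

## 3 Results and Analysis

### 3.1 Main Results

The upper bound is proved in Appendix A.

**Proposition 3.1.** *Under Assumption 1,* $\limsup_{H\to0^\pm}|H|\log\mathbb P(\mathcal Z\ne\emptyset)\le-I_\pm(\phi)$.

The matching lower bound is proved in Appendix B. Write $\mathcal Z^\sharp=\mathcal S$ if $H>0$ and $\mathcal Z^\sharp=\mathcal Z$ if $H<0$, and let $\dim$ denote Hausdorff dimension.

**Proposition 3.2.** *Under Assumption 1, the following hold for every $d\in(0,1)$.*

1. $\liminf_{H\to0^\pm}|H|\log\mathbb P(\dim\mathcal Z^\sharp\ge d)\ge-I_\pm(\phi)$.
2. *If $\phi<1$, then $\liminf_{H\to0}\mathbb P(\dim\mathcal Z^\sharp\ge d)>0$.*
3. *For all sufficiently small $H>0$ there is $c>0$ such that $\mathbb P(|V_T|\le x)\ge c\,x^{1-d}$ for all $x\in(0,1)$.*

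Together they give our main result.

**Theorem 3.3.** *Under Assumption 1, for every $d\in(0,1)$,*
$$\lim_{H\downarrow0}H\log\mathbb P(\mathcal Z\ne\emptyset)=\lim_{H\downarrow0}H\log\mathbb P(\dim\mathcal S\ge d)=-I_+(\phi),$$
$$\lim_{H\uparrow0}|H|\log\mathbb P(\mathcal Z\ne\emptyset)=\lim_{H\uparrow0}|H|\log\mathbb P(\dim\mathcal Z\ge d)=-I_-(\phi).$$

The rates do not depend on $T$, $V_0$, $\lambda$ or the choice of $\sigma$.

### 3.2 The Mechanism

This subsection is heuristic and is not used in the proofs. Zoom in on a time at which $V$ is small. Over a bounded range of scales, $V$ resembles a CIR process whose constant drift $D$ is supplied by the memory of all larger scales. At $H=0$ one has $D=b$ at every scale.

For $H\ne0$, suppose that the rescaled path has average height $x$ per unit of logarithmic scale. Then $D$ moves at speed $H(D-x)$. The cost in log-probability is $(x+D)^2/(2x)$, against a gain of $1$ from the choice of where to zoom. The rate $I_\pm$ is the least net cost of moving $D$ from $b$ to the critical value $1/2$. Below $1/2$ the number of near-zeros grows from scale to scale. Some of them carry $D$ close to $0$, where the CIR zero set has dimension $1-2D$, close to one.

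## 4 Numerical Values and Discussion

For $H<0$, the bounds in [6, Theorem 3] and [7, Theorem 1.6] give $\mathbb P(\mathcal Z\neq\emptyset)\ge\exp\{-(2\phi+o(1))/|H|\}$. By (2.4), $I_-(\phi)<2\phi$ for every $\phi$. The table evaluates the three formulae.

| $\phi$ | $I_+(\phi)$ | $I_-(\phi)$ | Rate from [6, 7] ($H<0$) |
|---|---|---|---|
| $1$ | $0$ | $0$ | $2$ |
| $4/3$ | $0.072$ | $0.163$ | $2.667$ |
| $2$ | $0.238$ | $0.840$ | $4$ |
| $4$ | $0.738$ | $3.761$ | $8$ |

For the model of [10] with small $H>0$, no solution stays nonnegative almost surely. The absolute value in the Euler scheme is therefore part of the model. The probability that the solution enters the region where it matters is $\exp\{-(I_+(\phi)+o(1))/H\}$.

Proposition 3.2(3) shows that, for any given $p>0$ and all small $H>0$, $\mathbb E|V_T|^{-p}=\infty$ and $V_T$ has no bounded density. At $H=0$, by contrast, this moment is finite for all $p<\phi$.

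All these statements are asymptotic in $H$. We obtain no explicit threshold and make no claim about the value $H=0.4$ simulated in [10]. We neither use nor prove uniqueness for (2.1).

## A Proof of Proposition 3.1

We construct an exponential supermartingale that is large at the first zero. Its integrand is an approximate solution of the Riccati–Volterra equation of [3]. Power-law comparison functions for that equation appear in [6, 7]; ours has an amplitude that varies slowly with the scale.

Below, $C$ and $c$ are positive constants that do not depend on $H$ and may change from line to line. Set
$$\tau=\inf\mathcal Z,\qquad \bar M_t=M_t+bt,\qquad c_H=\frac1{\Gamma(1+H)\Gamma(1-H)}=1+O(h).$$
Convolving (2.2) with $t^{-H}$ and differentiating gives
$$\bar M_t=c_H\{J'(t)-v_0t^{-H}\},\qquad J(t)=\int_0^t(t-s)^{-H}V_s\,ds.\tag{A.1}$$

**Lemma A.1.** *On $\{\tau\le T\}$, for $\psi\in C^2[0,\tau]$,*
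$$-\int_0^\tau\psi\,dM=b\int_0^\tau\psi\,ds+c_H\int_0^\tau V_s\,\Xi(s)\,ds+c_Hv_0\Upsilon .$$
*Here, with $u=\tau-s$ and $R_s(w)=\psi(s+w)-\psi(s)-\psi'(s)w$,*
$$\Xi(s)=H\psi(s)u^{-1-H}+(1+H)\psi'(s)u^{-H}-H(1+H)\int_0^uR_s(w)w^{-2-H}dw,$$
$$\Upsilon=\psi(0)\tau^{-H}-H\int_0^\tau\{\psi(w)-\psi(0)\}w^{-1-H}dw.$$

*Proof.* We have $V_s=O((\tau-s)^{1/4})$. In the left difference quotient of $J$ at $\tau$ with step $\delta$, the range $\tau-s<2\delta$ therefore contributes $O(\delta^{1/4-H})$. Dominated convergence on the remaining range gives
$$J'(\tau)=-H\int_0^\tau V_s(\tau-s)^{-1-H}ds.$$
By (A.1) and integration by parts,
$$-c_H^{-1}\int_0^\tau\psi\,d\bar M=-\psi(\tau)J'(\tau)+\psi'(\tau)J(\tau)-\int_0^\tau\psi''J\,dt+v_0\Big\{\psi(\tau)\tau^{-H}-\int_0^\tau\psi'(t)t^{-H}dt\Big\}.$$
The coefficient of $V_s$ on the right is
$$H\psi(\tau)u^{-1-H}+\psi'(\tau)u^{-H}-\int_0^uR_s''(w)w^{-H}dw.$$
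Two integrations by parts turn this into $\Xi(s)$. One more turns the coefficient of $v_0$ into $\Upsilon$. ∎

For $H<0$ the first term of $\Xi$ has the unfavourable sign near $\tau$. The next lemma controls it. We put $V_s=v_0$ and $\bar M_s=N_s=0$ for $s<0$.

**Lemma A.2.** *Fix $A,z>0$ and let $H<0$, $\ell=e^{-z/h}$. For small $h$, outside an event of probability at most $Ce^{-A/h}$, $\tau\le T$ implies*
$$\int_0^\ell V_{\tau-w}\,w^{h-1}dw\le C\ell/h\qquad\text{and}\qquad\tau\ge\ell/2 .$$

*Proof.* Let $\delta=1/104$ and, for $j\ge0$,
$$\theta_j=\delta(2^{1-j}\ell)^{h-1},\qquad y_j=(A+z)/h+j.$$
By the exponential martingale inequality and a union bound, outside an event of probability $Ce^{-A/h}$,
$$|N_t-N_{t_0}|\le\tfrac12\theta_j(\langle N\rangle_t-\langle N\rangle_{t_0})+y_j/\theta_j\tag{A.2}$$
for all $j\ge0$, $t_0\in2^{-j}\ell\,\mathbb Z$ and $t\in[t_0,T]$.

Choose $u_j\in(2^{-j}\ell,2^{1-j}\ell]$ with $\tau-u_j\in2^{-j}\ell\,\mathbb Z$, and set
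$$a_j=\frac1{u_j}\int_0^{u_j}V_{\tau-w}w^hdw,\qquad\Theta_j=\int_0^{u_j}V_{\tau-w}w^{h-1}dw\le4\sum_{i\ge j}a_i.$$
By (A.1), for $t\le\tau$,
$$\bar M_t-\bar M_\tau=c_Hh\int_{-\infty}^\tau\{(t-s)^{h-1}1_{s<t}-(\tau-s)^{h-1}\}V_s\,ds.$$
The constant $v_0$ drops out because the kernel in braces has integral zero. For $t\in[\tau-u_j,\tau]$, the range $s<\tau-u_j$ makes a nonnegative contribution. Discard it, average over these $t$, and use (A.2) to get
$$c_H(a_j-h\Theta_j)\le(\theta_j+\mu)\int_0^{u_j}V_{\tau-w}dw+2y_j/\theta_j.$$
The last integral is at most $u_j^{1-h}\Theta_j$. Hence, for small $h$,
$$a_j\le2\delta\Theta_j+Cy_j(2^{-j}\ell)^{1-h}.$$

The quantity $Q=\sup_j2^{j/4}a_j$ is finite by Hölder continuity, and $\Theta_j\le26\,Q\,2^{-j/4}$. Thus $Q\le Q/2+C\ell/h$, which gives the first claim. If $\tau<\ell/2$, the integral in the statement is at least $v_0\int_{\ell/2}^\ell w^{h-1}dw\ge c$. This contradicts the first claim for small $h$. ∎

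*Proof of Proposition 3.1.* We may assume $\phi>1$.

**The test function.** Fix $\omega\in(-1,1/2)$ with the sign of $H$, and put $\Lambda_*=2\omega(1-\omega)$. Let
$$q_\varepsilon(\Lambda)=1+\Lambda+\sqrt{1-2\Lambda-2\varepsilon}.$$
Since $q_0(2w(1-w))=2(1-w^2)$ for $w\le1/2$, the function $q_\varepsilon$ is smooth and positive near the segment from $0$ to $\Lambda_*$ when $\varepsilon>0$ is small.

Solve $\Lambda'=q_\varepsilon(\Lambda)$ with $\Lambda(0)=0$. The solution reaches $\Lambda_*$ at $z_*=\int_0^{\Lambda_*}d\Lambda/q_\varepsilon$, which has the sign of $H$. As $\varepsilon\to0$,
$$b\Lambda_*-z_*\to\phi\,\omega(1-\omega)-\int_0^\omega\frac{1-2w}{1-w^2}dw=F(\phi,\omega).\tag{A.3}$$
The function $k=\Lambda'-\Lambda$ satisfies $k\ge1$ and
$$k-\Lambda=\tfrac12k^2+\varepsilon.\tag{A.4}$$

Put $\ell=e^{-z_*/H}$ and, for $r\in[\ell,T+1]$,
$$\Psi(r)=r^{-1-H}k\big(H\log(r/\ell)\big).$$
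From now on $k$ and $\Lambda$ are evaluated at $H\log(r/\ell)$. On this range $c\le r^H\le C$, and
$$-\Psi'(r)=r^{-2-H}(k+O(h)),\qquad\Psi''(r)=O(r^{-3}),\qquad H\int_\ell^r\Psi=r^{-H}\Lambda.\tag{A.5}$$
For $t'\in\ell\mathbb N$, let $\psi(s)=\Psi(t'-s)-\mu$. We work on the event
$$\{\tau\le T,\ t'-2\ell<\tau\le t'-\ell\}.$$
If $H<0$, we remove the exceptional event of Lemma A.2.

**Estimating $\Xi$ and $\Upsilon$.** Write $r=t'-s$ and $u=\tau-s$, so that $r-u\in[\ell,2\ell)$. For $w\le u\wedge(r/2)$ we have $R_s(w)=O(w^2r^{-3})$. For $r/2<w\le u$,
$$R_s(w)=\Psi(r-w)+O(r^{-1}),\qquad w^{-2-H}=r^{-2-H}\{1+O((r-w)/r)\}.$$
The integral of $\Psi$ over any interval whose endpoints have ratio at most $2$ is $O(1)$. Therefore
$$\int_0^uR_s(w)w^{-2-H}dw=r^{-2-H}\int_\ell^r\Psi+O(r^{-2}).$$
By (A.5),
$$\Xi(s)=H\psi(s)u^{-1-H}+r^{-2-2H}\{(k+O(h))(u/r)^{-H}-\Lambda+O(h)\}.$$
There are three cases, each for small $h$.

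- If $u\ge\sqrt h\,\ell$, then $u/r\ge\sqrt h/3$. The first term is $O(\sqrt h\,r^{-2})$ and $(u/r)^{-H}=1+o(1)$. So (A.4) gives $c_H\Xi(s)\ge\frac12\Psi(r)^2$.
- If $u<\sqrt h\,\ell$ and $H>0$, the first term is positive and $(u/r)^{-H}\ge1$. The same inequality follows.
- If $u<\sqrt h\,\ell$ and $H<0$, then
$$c_H\Xi(s)-\tfrac12\Psi(r)^2\ge-Ch\ell^{-1}u^{h-1}-C\ell^{-2}\ge-C\sqrt h\,\ell^{-1}u^{h-1}.$$

Since $V\ge0$ on $[0,\tau]$, these cases and Lemma A.2 give
$$\int_0^\tau V_s\{c_H\Xi(s)-\tfrac12\Psi(t'-s)^2\}ds\ge-C/\sqrt h.\tag{A.6}$$

Now take $s=0$, so that $r=t'$. The third case is excluded by Lemma A.2. Splitting the integral in $\Upsilon$ at $w=r/2$ in the same way gives
$$\Upsilon\ge r^{-1-2H}(k-\Lambda+o(1))-C\ge c/t'-C.\tag{A.7}$$
Finally, (A.5) at $r=1$ gives
$$b\int_0^\tau\psi\,ds\ge b\Lambda_*/H-C-C\log^+(1/t').\tag{A.8}$$

**Conclusion.** Let $\mathcal E$ be the stochastic exponential of $-\int\psi\,dN$, stopped at $\tau\wedge(t'-\ell)\wedge T$. Before $\tau$ we have $d\langle N\rangle=V\,dt$. On our event, Lemma A.1 and (A.6)–(A.8) yield
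$$\log\mathcal E_\tau=-\int_0^\tau\psi\,dM-\frac12\int_0^\tau\{\Psi(t'-s)^2-\mu^2\}V_s\,ds\ \ge\ \frac{b\Lambda_*}H-\frac C{\sqrt h}.$$
Apply Markov's inequality and sum over the $O(1/\ell)$ values of $t'$:
$$\mathbb P(\tau\le T)\le C\exp\Big\{-\frac{b\Lambda_*-z_*}H+\frac C{\sqrt h}\Big\}+Ce^{-A/h}.$$
Since $A$ is arbitrary, (A.3) gives
$$\limsup_{H\to0^\pm}h\log\mathbb P(\tau\le T)\le\mp F(\phi,\omega).$$
For $H>0$ let $\omega\uparrow\omega_\phi\wedge\frac12$. For $H<0$ take $\omega=-\omega_\phi$. ∎

## B Proof of Proposition 3.2

We build a tree of time intervals on which the rescaled equation is close to a CIR equation. Restarting an SVE from its forward curve is a standard device; see [2]. The dimension bound uses the percolation method of Hawkes [9] and Lyons [11].

### B.1 Restarting

Fix $\bar\mu\ge0$ and $0<b_-<b_+$. A *system* with input $g\in C[0,1]$ and parameter $\mu\in[0,\bar\mu]$ is a pair of continuous adapted processes on $[0,1]$ with $M_0=0$ and
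$$V_t=g(t)+\int_0^t(t-s)^HdM_s,$$
such that $N=M+\mu\int V\,ds$ is a local martingale obeying (2.3). Since $M$ is Hölder continuous of every order below $1/2$, the convolution can be defined pathwise by integration by parts.

Let $\gamma=1+2H$ and $[t,t+\ell]\subset[0,1]$. Under a regular conditional law given the past at time $t$, the pair
$$\big(\ell^{-\gamma}V_{t+\ell u},\ \ell^{-1-H}(M_{t+\ell u}-M_t)\big)_{u\in[0,1]}$$
is almost surely again a system. Its parameter is $\mu\ell^{1+H}$ and its input is
$$\tilde g(u)=\ell^{-\gamma}\Big\{g(t+\ell u)+\int_0^t(t+\ell u-s)^HdM_s\Big\}.\tag{B.1}$$
We call $\tilde g$ the input of the interval $[t,t+\ell]$. Repeated restarts are consistent with (B.1).

The *slope* of $g$ is $D=g'(1)$, and its *intercept* is $x=g(1)-g'(1)$. Given $B\ge1$, we call $g$, and any system with this input, *admissible* if $g\in C^2(0,1]$ and
$$g(0),\,x\in[1/B,B],\qquad|g''(u)|\le Bhu^{H-2}.$$
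Integrating the last bound gives
$$|g'(u)-D|\le2Bhu^{H-1},\qquad|g(u)-x-Du|\le2B|1-u^H|.\tag{B.2}$$
For slopes in $[b_-,b_+]$, Itô's isometry, Cauchy–Schwarz and Gronwall's lemma, after localization, then give
$$\mathbb E V_t^2\le Ct^{-2h}.\tag{B.3}$$

**Lemma B.1.** *Let $(V^n,M^n)$ be admissible systems, for a fixed $B$, with $H_n\to0$, slopes in $[b_-,b_+]$, and $(x_n,D_n,\mu_n)\to(x,D,\mu)$. For fixed $t\in(0,1]$, $(M^n,V^n_t)$ converges in law in $C[0,1]\times\mathbb R$ to $(M,U_t)$, where*
$$U_s=x+Ds+M_s,\qquad dM_s=-\mu U_s\,ds+\sqrt{U_s}\,dW_s.\tag{B.4}$$

*Proof.* By (B.3), $\mathbb E(\int_s^{s'}|V^n|)^2\le C|s'-s|^{7/4}$. Hence $(M^n,N^n,\langle N^n\rangle)$ is tight, and $N^n$ is bounded in $L^4$. By (B.2) and (B.3), $V^n_s-x-Ds-M^n_s\to0$ in $L^2(\mathbb P)$ for each $s>0$, and in $L^2(ds\otimes\mathbb P)$.

In any limit, with $U_s=x+Ds+M_s$, the process $N=M+\mu\int U\,ds$ is therefore a continuous martingale with $U^+ds\le d\langle N\rangle\le|U|ds$. Since $\int1_{U>0}U^{-1}d\langle U\rangle<\infty$, the local time of $U$ at zero vanishes (Le Gall's argument, [12, Ch. IX, §3]). Tanaka's formula gives
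$$\mathbb EU_s^-=-\mathbb E\int_0^s1_{U\le0}(D-\mu U)\le0.$$
Thus $U\ge0$, and $U$ solves (B.4), which is unique in law. ∎

### B.2 One Generation

For $k>1$ define
$$\alpha(k)=\frac{k^2}{2(k-1)},\qquad\beta(k)=\frac{2-k}{k-1}.$$
Fix a finite set $\mathcal K\subset(1,\infty)$. Take $\ell$ with $1/(2\ell)\in\mathbb N$, and put $L=\log(1/\ell)$. The *children* of $[0,1]$ are the $1/(2\ell)$ intervals $[t,t']$ of length $\ell$ that tile $[1/2,1]$. Later generations are defined by rescaling.

**Lemma B.2.** *There is $B_0\ge1$, depending only on $b_\pm,\bar\mu,\mathcal K$, with the following property. Given $B\ge1$ and $\varepsilon>0$, let $\ell$ be small enough. Then, for all $x\in[0,B]$, $D\in[b_-,b_+]$, $\mu\in[0,\bar\mu]$, $k\in\mathcal K$ and every child $[t,t']$, the process (B.4) satisfies the following three conditions with probability at least $\ell^{\alpha(k)D+\varepsilon}$:*

- (a) $1/B_0<U_t/\ell<B_0$;
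- (b) $|M_t-M_s|<B_0\ell^{-1/2}(t'-s)^{3/2}$ *for all* $s\in[0,t]$;
- (c) $\big|\int_0^t(t'-s)^{-1}dM_s+\frac{k}{k-1}DL\big|<\varepsilon L$.

*Proof.* Let $\mathbb Q$ be the law obtained by adding the drift $-kU_s/(t'-s)$ on $[0,t]$. Both equations are well posed and non-explosive, so Girsanov's theorem applies.

Put $r=t'-s$, $v=\log(t'/r)$ and $X_v=U_s/r$. Then $v$ runs over $[0,L']$, where $L'=L+O(1)$. Under $\mathbb Q$, for a Brownian motion $\widehat W$,
$$dX_v=\{D-(k-1+\mu r)X_v\}dv+\sqrt{X_v}\,d\widehat W_v.\tag{B.5}$$
In particular,
$$\mathbb E^{\mathbb Q}X_v\le\frac{b_+}{k-1}+2B\min\{1,(2r)^{k-1}\}.\tag{B.6}$$

Integrating (B.5) shows that $\int_0^{L'}X\,dv=DL/(k-1)+O(\sqrt L)$ in $L^1(\mathbb Q)$. In the same sense,
$$\int_0^t\frac{dM_s}{t'-s}=-\int_0^{L'}(k+\mu r)X\,dv+\int_0^{L'}\sqrt X\,d\widehat W=-\frac{kDL}{k-1}+O(\sqrt L),$$
$$\log\frac{d\mathbb P}{d\mathbb Q}=k\int_0^{L'}\sqrt X\,d\widehat W-\frac{k^2}2\int_0^{L'}X\,dv=-\alpha(k)DL+O(\sqrt L).$$
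So, with $\mathbb Q$-probability tending to one uniformly, (c) holds and $d\mathbb P/d\mathbb Q\ge\ell^{\alpha(k)D+\varepsilon/2}$. It remains to choose $B_0$, independently of $B$, so that (a) and (b) hold with $\mathbb Q$-probability at least $1/2$ for small $\ell$.

The upper bound in (a) follows from (B.6) and Markov's inequality. For the lower bound, the comparison theorem shows that $X_{L'}$ stochastically dominates the value at time one of a CIR process started at $0$ with drift $b_--(k+\bar\mu)X$. That value is almost surely positive.

For (b), let $m_j$ be the right side of (B.6) at $r=e^j\ell$. By Doob's inequality,
$$\mathbb E^{\mathbb Q}\sup\{|M_t-M_s|:0\le s\le t,\ t'-s\le e^j\ell\}\le C(1+m_j)e^j\ell,$$
with $C$ independent of $B$. Hence
$$\mathbb E^{\mathbb Q}\sup_{s\le t}\frac{\ell^{1/2}|M_t-M_s|}{(t'-s)^{3/2}}\le C\sum_{j\ge1}e^{-j/2}(1+m_j).$$
As $\ell\to0$, the right side tends to a limit independent of $B$. Markov's inequality completes the proof. ∎

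**Lemma B.3.** *Let $B$ be sufficiently large and $\varepsilon>0$. Take $\ell$ small enough, and then $h$ small enough. For every admissible system with slope $D\in[b_-,b_+]$, every $k\in\mathcal K$ and every child, with probability at least $\ell^{\alpha(k)D+2\varepsilon}$ the child's input is admissible and its slope $\tilde D$ satisfies*
$$|\tilde D-D+HL\beta(k)D|\le2\varepsilon hL.\tag{B.7}$$

*Proof.* Fix $\ell\le1/10$ as in Lemma B.2, with $5B<\varepsilon L$. Suppose that the claim fails along a sequence $H_n\to0$. Passing to a subsequence, we fix the child $[t,t']$ and $k$, and assume that Lemma B.1 applies. By Skorokhod's representation we take the convergence to be almost sure.

Conditions (a)–(c) define an open set of paths $M$. We show that, when the limit lies in this set, the child has the required properties for all large $n$. Fatou's lemma and Lemma B.2 then give a contradiction. We suppress the index $n$.

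*The slope.* Differentiating (B.1),
$$\frac{\tilde D-D}H=\frac{\ell^{-2H}-1}HD+\ell^{-2H}\Big\{\frac{g'(t')-D}H+\int_0^t(t'-s)^{H-1}dM_s\Big\}.$$
The first term tends to $2DL$. The first term in braces is bounded by $5B$, by (B.2). The integral tends to the one in (c). Since $2-k/(k-1)=-\beta(k)$, (B.7) holds for large $n$.

*The initial value and intercept.* We have $\tilde g(0)=\ell^{-\gamma}V_t\to U_t/\ell$ and
$$\tilde g(1)-\tilde D\to(x+Dt'+M_t)/\ell-D=U_t/\ell.$$
By (a), both lie in $[1/B,B]$ for large $n$, provided that $B\ge B_0$.

*The second derivative.* Integration by parts gives
$$\int_0^t(t+\ell u-s)^{H-2}dM_s=(t+\ell u)^{H-2}M_t+(2-H)\int_0^t(t+\ell u-s)^{H-3}(M_t-M_s)\,ds.$$
Use (b), substitute $w=(t-s)/\ell$, and note that
$$\int_0^\infty(u+w)^{H-3}(1+w)^{3/2}dw\le Cu^{H-2}\qquad(0<u\le1).$$
For an absolute constant $C_0\ge1$ this yields
$$|\tilde g''(u)|\le hu^{H-2}\{5B\ell^{1-2H}+C_0B_0\ell^{-H}\}.$$
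If $B\ge4C_0B_0$, the factor in braces is below $B$ for large $n$. ∎

Different children are not independent. The next lemma replaces independence.

**Lemma B.4.** *Let $\mathcal G_1\subset\dots\subset\mathcal G_{n+1}$ be $\sigma$-fields, with $\mathsf A_j\in\mathcal G_j$ and $\mathsf E_j\in\mathcal G_{j+1}$. Suppose that $\mathbb P(\mathsf E_j|\mathcal G_j)\ge p$ on $\mathsf A_j$, where $0<p\le1/(2n)$. Then*
$$\mathbb P\Big(\bigcup_{j\le n}(\mathsf A_j\cap\mathsf E_j)\Big)\ge\frac p2\sum_{j\le n}\mathbb P(\mathsf A_j).$$

*Proof.* Take independent uniform variables $\xi_j$ on $[0,1]$, independent of $\mathcal G_{n+1}$. Let
$$\mathsf F_j=\mathsf A_j\cap\mathsf E_j\cap\{\xi_j\,\mathbb P(\mathsf E_j|\mathcal G_j)\le p\}.$$
Then $\mathbb P(\mathsf F_j)=p\,\mathbb P(\mathsf A_j)$, and $\mathbb P(\mathsf F_i\cap\mathsf F_j)\le p\,\mathbb P(\mathsf F_i)$ for $i<j$. Apply Bonferroni's inequality. ∎

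We use it for the children in time order, so the condition on $p$ reads $p\le\ell$. The last lemma exploits the vanishing of the kernel at the origin.

**Lemma B.5.** *Fix $H>0$ and $B$. There is $q>0$ such that every admissible system with slope in $[b_-,b_+]$ has $\mathbb P(\min V<0)\ge q$.*

*Proof.* Let $A\ge1$, $\delta\in(0,1/2)$ and $\rho=\inf\{t:V_t\le1/(2B)\}$. Define $\mathbb Q$ by Girsanov's theorem so that
$$\tilde N_t=N_t+\frac A\delta(t\wedge\delta\wedge\rho)$$
is a local martingale. Then $\mathbb E(d\mathbb Q/d\mathbb P)^2\le e^{2BA^2/\delta}$. As in (B.3), $\mathbb E^{\mathbb Q}V_t^2\le CA^2$, uniformly in $t$ and $\delta$.

On $\{\min V\ge0,\ \rho\ge\delta\}$,
$$0\le V_1\le g(1)-A/2+\int_0^1(1-s)^Hd\tilde N_s.$$
The last integral has variance at most $CA$. For large $A$, this event therefore has $\mathbb Q$-probability at most $1/4$.

By (B.2) and integration by parts,
$$\sup_{t\le\delta}|V_t-g(0)|\le\delta^H(b_++2B+\sup|M|),$$
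and $\mathbb E^{\mathbb Q}\sup|M|\le CA$. So $\mathbb Q(\rho<\delta)\le1/4$ for small $\delta$. Hence $\mathbb Q(\min V<0)\ge1/2$, and Cauchy–Schwarz gives the claim with $q=\frac14e^{-2BA^2/\delta}$. ∎

### B.3 Completion of the Proof

Fix the sign of $H$, the dimension $d$, and $\eta>0$. Put $G(D)=I_\pm(2D)+\eta D$. Choose $a>0$ with $3a<b$ and $27a/4<1-d$, and take $[b_-,b_+]=[a,b+1]$.

**Step 1: choice of constants.** For $k=2-2\omega$ with $0\ne\omega<1/2$, direct calculation gives
$$\frac{\alpha(k)D-1}{|\beta(k)|D}=2|\omega|(1-\omega)+\frac{1-2\omega}{|\omega|}\Big(1-\omega^2-\frac1{2D}\Big).$$
Restrict $\omega$ to have the sign of $H$, so that $H\beta(k)>0$. By (2.4), the infimum of this expression over $\omega$ is at most $2I_\pm'(2D)$. To see this, let $\omega\to0$ if $D\le1/2$, let $\omega\uparrow1/2$ if $H>0$ and $D\ge2/3$, and take $\omega=\pm\omega_{2D}$ otherwise.

By compactness there are a finite set $\mathcal K_1$ and $\zeta>0$ such that each $D\in[b_-,b_+]$ admits $k\in\mathcal K_1$ with
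$$H\beta(k)>0,\qquad|\beta(k)|D\,G'(D)+1-\alpha(k)D\ge\zeta.\tag{B.8}$$
Set $\mathcal K=\mathcal K_1\cup\{3/2,3\}$.

Rescaled to $[0,1]$, equation (2.2) is a system with parameter $\mu T^{1+H}$ and input
$$g(u)=v_0T^{-\gamma}+bT^{-H}\frac{u^{1+H}}{1+H}.$$
Choose $\bar\mu$, and then $B$, so large that this system is admissible for all small $h$ and Lemma B.3 applies. Its slope $bT^{-H}$ tends to $b$. Finally choose $\varepsilon$, $\ell$ and $h$ sufficiently small, in that order.

**Step 2: small slopes.** Call an interval *live* if its input is admissible with slope in $[a,3a]$. We claim that, if $[0,1]$ is live,
$$\mathbb P(\dim\mathcal Z^\sharp\ge d)\ge\ell.\tag{B.9}$$

We have $\alpha(3/2)=\alpha(3)=9/4$, while $\beta(3/2)=1$ and $\beta(3)=-1/2$. Take $2\varepsilon<a/2$. Then, in (B.7), one of these two values of $k$ lowers the slope and the other raises it, by less than $a$ when $h$ is small. Use the former if $D\ge2a$ and the latter otherwise. Each child of a live interval is then live with conditional probability at least
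$$\ell^{27a/4+2\varepsilon}\ge4\ell^{1-d}.\tag{B.10}$$

Let $\mathcal Z_*$ be the compact set of limits of infinite chains of live descendants. At the left endpoint of a live interval of generation $n$ we have $0<V\le B\ell^{n\gamma}$. Hence $\mathcal Z_*\subset\mathcal Z\cap\overline{\{V>0\}}$.

Now mark every descendant independently with probability $\ell^d$. By (B.10), a live interval has on average at least two children that are live and marked. Apply Lemma B.4 with $p=\ell$, by induction on $n$ and simultaneously for all live systems. It shows that a live marked chain of length $n$ exists with probability at least $\ell$. By König's lemma, $\mathcal Z_*$ meets the limit set $\Pi$ of the marked chains with probability at least $\ell$.

A fixed interval of length $y\in(\ell^{n+1},\ell^n]$ meets $\Pi$ with probability at most $3\ell^{nd}\le3\ell^{-d}y^d$. By covering, a fixed set of dimension less than $d$ almost surely misses $\Pi$. Since $\Pi$ is independent of $\mathcal Z_*$, we obtain $\mathbb P(\dim\mathcal Z_*\ge d)\ge\ell$. This is (B.9) for $H<0$.

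Let $H>0$, and let $O\subset(0,1)$ be an open interval with rational endpoints. Apply Lemma B.5 successively to the live intervals of generation $n$ inside $O$. The probability that there are at least $m$ of them and that $V\ge0$ on $O$ is at most $(1-q)^m$. If $\mathcal Z_*\cap O$ is infinite, their number tends to infinity with $n$. By Fatou's lemma, almost surely on that event $V$ takes a negative value in $O$.

It follows that every non-isolated point of $\mathcal Z_*$ lies in $\mathcal S$. The isolated points are countable, so (B.9) holds for $H>0$ too.

**Step 3: lowering the slope.** We claim that every admissible system with slope $D\in[b_-,b_+]$ satisfies
$$\mathbb P(\dim\mathcal Z^\sharp\ge d)\ge\ell\,e^{-G(D)/h}.\tag{B.11}$$
For $D\le3a$ this follows from (B.9). For $D>3a$, choose $k$ as in (B.8) and put
$$\Delta=hL(|\beta(k)|D-2\varepsilon).$$
For small $\varepsilon$ we have $\Delta\ge c_0h$, with $c_0>0$ independent of $D$. A child satisfying (B.7) has slope in $[a,D-\Delta]$. We may therefore use induction on $n$ over the ranges $D\le3a+nc_0h$.

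Apply Lemmas B.3 and B.4 with $p=\ell e^{-G(D-\Delta)/h}$. The left side of (B.11) is at least
$$\tfrac14\ell^{\alpha(k)D-1+2\varepsilon}\,p=\ell e^{-G(D)/h}\cdot\tfrac14\exp\Big(L\big\{1-\alpha(k)D-2\varepsilon+(|\beta(k)|D-2\varepsilon)(G'(D)+o(1))\big\}\Big).$$
The $o(1)$, as $h\to0$, is uniform in $D$ because $G'$ is uniformly continuous. By (B.8), the expression in braces is at least $\zeta/2$ for small $\varepsilon$ and $h$. Taking $\ell$ with $e^{L\zeta/2}\ge4$ closes the induction.

Applying (B.11) to the system of Step 1 gives
$$\liminf_{H\to0^\pm} h\log\mathbb P(\dim\mathcal Z^\sharp\ge d)\ge-I_\pm(\phi)-\eta b.$$
Since $\eta$ is arbitrary, part 1 follows.

**Step 4: parts 2 and 3.** If $\phi<1$, take $b_+\in(b,1/2)$ instead. Since $\alpha(2)=2$, there is $k$ near $2$ with $H\beta(k)>0$ and $\alpha(k)b_+<1$. Then (B.8) holds with $G\equiv0$, and Step 3 gives the lower bound $\ell$, which does not depend on $H$. This is part 2.

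For part 3, fix a small $H>0$ and follow only the last children $[1-\ell^n,1]$. By Lemma B.3, with $k$ chosen as in Step 3, one of them is live with positive probability. By (B.10), the $n$th is then live with probability at least $c\,\ell^{n(1-d)}$ for all large $n$, where $c$ now depends on $H$. Given that it is live, (B.3) shows that the rescaled solution has $|V_1|\le C\ell^{n\gamma}\le C\ell^n$ with conditional probability at least $1/2$. This proves part 3. ∎
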